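# The Memory Cost of Nesterov's Accelerated Method

Claude

*Autonomous unpublished manuscript*

## Abstract

To minimize a function of $p$ variables, gradient descent stores $p$ numbers and Nesterov's method stores $2p$. We study deterministic linear methods with matrix coefficients that store $n$ numbers, where $p\le n<2p$. For time-invariant methods, a single missing number destroys acceleration: in every dimension, the worst-case rate on quadratics with condition number $\kappa$ is at least $\left(\frac{\kappa-1}{\kappa+1}\right)^{24}$. For arbitrary time-varying methods, we find the best guarantee that a dissipativity certificate can give, up to universal constants. Such a certificate is a Lyapunov function that never increases and, at rest, equals a quadratic storage plus a nondecreasing multiple of the function gap. Let $\delta=(2p-n)/p$. The best certified linear rate needs $\Theta(\delta\kappa+\sqrt\kappa)$ iterations per digit when $\kappa\ge2$. For $L$-smooth convex functions, the best certified error after a prescribed number $N$ of steps is $\Theta(L(\delta/N+1/N^2))$ times the squared initial distance. Both orders are attained by resetting the momentum one block at a time.

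## 1 Introduction

Nesterov's accelerated method (Nesterov, 2003) reduces the iteration count of gradient descent from order $\kappa$ to order $\sqrt\kappa$, at the price of a second stored vector. Hu & Lessard (2017) explained the speed-up through dissipativity. They model an algorithm as a linear system driven by gradients, as in Lessard et al. (2016), and find a storage function by solving a linear matrix inequality (LMI). Their rates are already optimal in order. However, their model allows a state of any dimension, while their discrete-time examples have dimension $p$ or $2p$. This raises the question of whether the same rates can be had with a smaller state. The question also has a practical side, since optimizer states are often compressed (Zhao et al., 2024).

Two lines of work bear on it. The first shows that, for linear time-invariant methods, additional memory cannot improve on the best two-step rates (Sarlette, 2014; Lessard & Seiler, 2019; Ugrinovskii et al., 2023; Wu et al., 2024). The last two of these papers use the gain margin theory of Tannenbaum (1980). The second line limits the memory. Its closest result to ours is due to Arjevani et al. (2015), who prove a lower bound of order $\kappa^{1/j}$ for stationary methods that use $j$ past iterates and have simultaneously triangularizable coefficients. Their argument extends to a state of dimension $n$ and gives $\kappa^{p/n}$ (Section 2.3). For $n=2p-1$ and large $p$, this is barely more than $\sqrt\kappa$.

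In this paper, we determine the order of the loss below $2p$. For time-invariant methods the correct bound is of order $\kappa$ for every $n<2p$, with a constant independent of $p$ (Theorem 3). No Lyapunov function is assumed. For time-varying methods, which need not be periodic, the loss is gradual. We prove matching bounds for methods with a dissipativity certificate, in both the strongly convex and the convex case (Corollary 10 and Theorem 11). In particular, such a method can give up on the order of $p/\sqrt\kappa$ states and keep the accelerated order, but no more. We also treat time-invariant ordinary differential equations (ODEs).

Several other works address related questions. Vernimmen et al. (2026) compute how many whole vectors a given fixed-step method must store. Marsden et al. (2022) bound memory in bits for nonsmooth problems. Sanz-Serna & Zygalakis (2021) study the limits of the LMI within Nesterov's family of methods. Resetting momentum is an established idea (O'Donoghue & Candès, 2015), and blockwise reset periods appear in Topollai et al. (2026). We stagger the resets in order to shrink the state.

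Our time-varying lower bounds concern certified guarantees, and this restriction cannot simply be dropped. Long-step schedules beat the $1/N$ rate with $n=p$ (Altschuler & Parrilo, 2025), and their limits are a separate problem (Ma & Chen, 2026).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$. Matrix inequalities are semidefinite. The class $\mathcal F_{m,L}$ consists of the $L$-smooth, $m$-strongly convex functions on $\mathbb R^p$ that have a minimizer $x_\star$. Here $0\le m<L$, and we set $f_\star=f(x_\star)$. When $m>0$, let
$$\kappa=L/m,\qquad \rho_{\rm GD}=\frac{\kappa-1}{\kappa+1}.$$

### 2.2 Linear Methods and Dissipativity Certificates

A *linear method* is a system
$$\xi_{k+1}=A_k\xi_k+B_k\nabla f(C_k\xi_k),\qquad x_k=D_k\xi_k,\tag{1}$$
with state $\xi_k\in\mathbb R^{n_k}$. The real coefficient matrices are fixed in advance. They may depend on $m$, $L$, $p$ and the horizon, and need have no Kronecker structure. The method must be able to rest at any point where the gradient vanishes. That is, there are matrices $E_k\in\mathbb R^{n_k\times p}$ with
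$$A_kE_k=E_{k+1},\qquad C_kE_k=D_kE_k=I.\tag{2}$$
We call $E_kx$ the *rest state* at $x$, and start from $\xi_0=E_0x_0$. The method has *memory at most $n$* if $n_k\le n$ for all $k$. For $p\le n<2p$, the missing fraction of the momentum is
$$\delta=(2p-n)/p\in(0,1].$$

**Definition 1.** A *certificate* for $\mathcal F_{m,L}$ consists of nondecreasing scalars $\mu_k\ge0$ and matrices $Q_k\ge0$ with the following property. For each $f\in\mathcal F_{m,L}$ and each minimizer $x_\star$, there are functions $\mathcal V_k$ such that, for all $\xi$ and $x$,

- (a) $\mathcal V_{k+1}(A_k\xi+B_k\nabla f(C_k\xi))\le\mathcal V_k(\xi)$;
- (b) $\mathcal V_k(\xi)\ge\mu_k(f(D_k\xi)-f_\star)$;
- (c) $\mathcal V_k(E_kx)=\frac12\|x-x_\star\|_{Q_k}^2+\mu_k(f(x)-f_\star)$.

A certificate yields the guarantee
$$f(x_N)-f_\star\le\varepsilon_N\|x_0-x_\star\|^2,\qquad \varepsilon_N:=\frac{\|Q_0\|+L\mu_0}{2\mu_N},$$
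where $\varepsilon_N=\infty$ if $\mu_N=0$.

Theorems 4 and 9 of Hu & Lessard (2017) produce certificates of the form
$$\mathcal V_k(\xi)=\|\xi-E_kx_\star\|_{P_k}^2+\mu_k(f(D_k\xi)-f_\star).$$
Definition 1 is more general. It does not specify a supply rate, and it prescribes the form of $\mathcal V_k$ only at rest states.

If the matrices in (1) and (2) do not depend on $k$, the method is *time-invariant*. On a quadratic with Hessian $H$, the error $\xi_k-Ex_\star$ is then multiplied by $A+BHC$ at each step. The *quadratic rate* of the method is the largest spectral radius of $A+BHC$ over symmetric $H$ with $mI\le H\le LI$. Any linear rate that holds on $\mathcal F_{m,L}$ from all initial states is at least the quadratic rate.

### 2.3 Example: A Determinant Bound

Consider a time-invariant method with $n$ states and quadratic rate $\rho<1$. The polynomial $\det(I-A-\lambda BC)$ has degree at most $p$ in $\lambda$. It is divisible by $\lambda^p$, because $(I-A-\lambda BC)E=-\lambda B$. Comparing its values at $\lambda=L$ and $\lambda=m$ gives
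$$\kappa^p\le\left(\frac{1+\rho}{1-\rho}\right)^n.$$
This is the argument of Arjevani et al. (2015) in state-space form. It is exact for gradient descent at $n=p$ and for the heavy-ball method at $n=2p$. In between, it leaves room for partial acceleration. We will rule this out by using Hessians that are not multiples of the identity.

## 3 Memory for Accelerated Linear Rates

### 3.1 Time-Invariant Methods

If $n<2p$, the ranges of $E$ and $B$ intersect. Hence some gradient $g$ merely shifts a rest state by a vector $-u$ and leaves no momentum behind. The vectors $g$ and $u$ need not be parallel, so the method need not act as gradient descent on any invariant subspace. We instead bound the ratio $\|u\|/\|g\|$ from both sides. Our tool is a dimension-free form of the classical derivative bound for maps into a slit plane.

**Lemma 2.** Let $F$ be an analytic $p\times p$ matrix function on the open unit disc, with $F(0)=I$ and $F'(0)$ real. Suppose that $U^\top F(\zeta)U$ has no eigenvalue in $(-\infty,0]$, for every $\zeta$ and every real $U$ with one or two orthonormal columns. Then
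$$\|F'(0)\|\le\Gamma:=4(1+\sqrt2).$$

*Proof.* We apply the spectral Schwarz lemma (see Ransford & White, 1991) on planes. A self-contained proof is in the supplementary material. ∎

**Theorem 3.** Let $m>0$. If a time-invariant linear method has $n<2p$ states, then its quadratic rate $\rho$ satisfies
$$\rho\ge\rho_{\rm GD}^{24}.$$

*Proof.* It suffices to prove the bound for every $\rho\in(0,1)$ that is at least the quadratic rate. Set $A_L=A+LBC$ and
$$T(z)=C(zI-A_L)^{-1}B,\qquad Z(z)=I+(L-m)T(z).$$
These functions are analytic for $|z|>\rho$, including at infinity, and $Z(\infty)=I$. From $(I-A_L)E=-LB$ we get $T(1)=-I/L$, so $Z(1)=I/\kappa$.

Let $U$ be real with orthonormal columns, and let $t\in(0,1]$. The Hessian $H=LI-t(L-m)UU^\top$ is admissible, and
$$\det(zI-A-BHC)=\det(zI-A_L)\,\det\big((1-t)I+t\,U^\top Z(z)U\big).$$
The left side is nonzero for $|z|>\rho$. Thus $U^\top Z(z)U$ has no eigenvalue in $(-\infty,0]$. Lemma 2 therefore applies to both
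$$F_1(\zeta)=Z(\rho/\zeta),\qquad F_2(\zeta)=\kappa\,Z\!\left(\frac{\rho(1+\rho\zeta)}{\zeta+\rho}\right).$$
It gives
$$\frac{L-m}{\rho}\,\|CB\|\le\Gamma,\qquad \frac{\kappa(L-m)(1-\rho^2)}{\rho}\,\|T'(1)\|\le\Gamma.\tag{3}$$

Since $n<2p$, there is a pair $(u,g)\ne0$ with $Eu+Bg=0$. The matrix $E$ is injective by (2), and $B$ is injective because $T(1)$ is invertible. So $u$ and $g$ are both nonzero. Moreover,
$$(zI-A_L)Eu=-B\big((z-1)g+Lu\big),$$
and hence
$$T(z)\big((z-1)g+Lu\big)=-u.\tag{4}$$
Letting $z\to\infty$ in (4) gives $CBg=-u$. Differentiating (4) at $z=1$ gives $T'(1)u=g/L^2$. Consequently $\|CB\|\,\|T'(1)\|\ge1/L^2$.

Multiplying the two bounds in (3), we obtain
$$\rho^{-2}-1\le\frac{\Gamma^2\kappa}{(\kappa-1)^2}=\frac{\Gamma^2}{4}\left(\rho_{\rm GD}^{-2}-1\right).$$
Since $\Gamma^2/4<24$, Bernoulli's inequality yields $\rho^{-2}\le\rho_{\rm GD}^{-48}$. ∎

In terms of worst-case rates, one step of such a method is worth at most 24 steps of gradient descent. This holds even if the method keeps $p-1$ of the $p$ momentum coordinates, in any basis and with any coupling.

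**Remark 4.** The conclusion also holds if the rate $\rho$ is assumed only for the query points $y_k=C\xi_k$, started from rest. Deleting unreachable and unobservable states preserves the query points and the matrix $E$ in reduced form, since $E=-L(I-A_L)^{-1}B$ is reachable. For the resulting minimal system,
$$y_{k+1}-y_k=C(A+BHC)^kBH(x_0-x_\star).$$
The decay of these differences bounds every eigenvalue of $A+BHC$.

The conclusion further extends to nonlinear updates $\xi_{k+1}=\phi(\xi_k,\nabla f(\psi(\xi_k)))$. Assume that $\phi$ and $\psi$ are $C^1$, and that there is a $C^1$ family of rest states $e(x)$ with $\phi(e(x),0)=e(x)$ and $\psi(e(x))=x$. Suppose that on each quadratic, near $e(x_\star)$,
$$\|\xi_k-e(x_\star)\|\le c\rho^k\|\xi_0-e(x_\star)\|$$
for some $c$. Then Theorem 3 applies to the linearization.

One might expect gradient descent to be exactly optimal when $n<2p$. This is false, so some constant larger than one is needed in Theorem 3.

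**Proposition 5.** Let $p=2$ and $L=1$. Consider the three-state method
$$x_{k+1}=x_k-\begin{bmatrix}1.8&-0.9\\0.9&0.6\end{bmatrix}\nabla f(x_k)-\begin{bmatrix}-0.4\\1.2\end{bmatrix}v_k,$$
$$v_{k+1}=(1-a)v_k+a\begin{bmatrix}1&3\end{bmatrix}\nabla f(x_k).$$
For a sufficiently small fixed $a>0$ and all sufficiently large $\kappa$, its quadratic rate is at most $1-2.4/\kappa$. Hence the exponent 24 cannot be replaced by any number below $1.2$.

*Proof.* See the supplementary material. ∎

### 3.2 Time-Varying Methods

A time-varying method can change the directions in which it has no momentum, so no single direction need be slow. We therefore track the energy stored in all directions at once. On the quadratic $\frac m2\|x\|^2$, the energy of the rest state at $x$ is $\frac12\|x\|_{W_k}^2$. We measure it by $\Phi_k$, where
$$W_k=Q_k+m\mu_kI,\qquad \Phi_k=\|W_k\|+\frac1p\operatorname{tr}W_k.$$
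The next lemma shows that $\Phi_k$ can grow only slowly. Its proof places the minimizer almost along the direction of fastest growth, while keeping the gradient in the subspace that generates no momentum.

**Lemma 6.** Suppose a linear method with memory at most $(2-\delta)p$ has a certificate for $\mathcal F_{m,L}$, where $m>0$ and $\delta\kappa\ge344$. Then, for all $k$,
$$\Phi_{k+1}\le\left(1+\frac{344}{\delta\kappa}\right)\Phi_k.$$

*Proof.* See the supplementary material. ∎

**Theorem 7.** Suppose a linear method with memory at most $(2-\delta)p$ has a certificate for $\mathcal F_{m,L}$, where $m>0$. Then
$$\varepsilon_N\ge\frac m2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2N}.\tag{5}$$
If $\delta\kappa\ge344$, then also
$$\varepsilon_N\ge\frac m2\left(1+\frac{344}{\delta\kappa}\right)^{-N}.\tag{6}$$

*Proof.* The first bound is classical. Take $f(x)=\frac\lambda2\|x\|^2$ and $\|x_0\|=1$. Then $q(\lambda)=x_0^\top x_N$ is a polynomial of degree at most $N$, with $q(0)=1$. We have
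$$\varepsilon_N\ge\tfrac12\max_{\lambda\in[m,L]}\lambda q(\lambda)^2,\tag{7}$$
and the extremal property of Chebyshev polynomials gives (5).

For (6), note that $\Phi_N\ge2m\mu_N$ and $\Phi_0\le2(\|Q_0\|+L\mu_0)$. Now apply Lemma 6 a total of $N$ times. ∎

### 3.3 Dissipativity for Staggered Resets

We now attain these bounds. Let $d=2p-n$ and $K=\lfloor p/d\rfloor$, so that $K\ge1/(2\delta)$. Partition the coordinates into blocks $0,\dots,K-1$, each of size at least $d$. Let $\Pi_k$ be the projection onto block $k\bmod K$. Consider
$$y_k=x_k+v_k,\qquad x_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad v_{k+1}=\beta_k(x_{k+1}-x_k),\tag{8}$$
where $\beta_k$ is diagonal and $\Pi_k\beta_k=0$.

The block that has just been reset need not be stored, so (8) has memory at most $2p-d=n$. Its rest states are those with $v=0$. We analyze it with the supply rate of Hu & Lessard (2017) and a storage function that differs between blocks.

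**Lemma 8.** Let $f\in\mathcal F_{m,1}$ and $0<\theta\le1$. Let $R$ and $\tilde R$ be diagonal matrices with
$$\theta^2I\le\tilde R\le2\theta I,\qquad \tilde R\le R+m\theta(1-\theta)I.$$
Given $x$ and $v$, set $x_+=x+v-\nabla f(x+v)$. Write $e=x-x_\star$, $e_+=x_+-x_\star$ and $b=(\theta I-\tilde R)(x_+-x)$. Then
$$\begin{aligned}&2(f(x_+)-f_\star)+\theta^{-2}\|b\|^2+2b^\top e_++\|e_+\|_{\tilde R}^2\\&\qquad\le2(1-\theta)(f(x)-f_\star)+\|v\|^2+2\theta v^\top e+\|e\|_R^2.\end{aligned}\tag{9}$$

*Proof.* See the supplementary material. ∎

The idea is to build up a reserve of stored energy in each block and to spend it when that block is reset. Let $J_k$ be the diagonal matrix equal to $(k-1-i)\bmod K$ on block $i$. It records the time since each block was last reset.

**Theorem 9.** Let $m>0$, and set
$$\theta=\tfrac14\min\left\{\frac K\kappa,\frac1{\sqrt\kappa}\right\},\qquad \beta_k=(I-\Pi_k)\left((1-2\theta)I-\frac\theta K(J_k+I)\right).$$
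Then the method (8) has a certificate for $\mathcal F_{m,L}$ with $\varepsilon_N\le L(1-\theta)^N$.

*Proof.* Rescale so that $L=1$. Set $e_k=x_k-x_\star$ and $R_k=\theta^2(I+J_k/K)$, and define
$$\mathcal V_k=(1-\theta)^{-k}\left[f(x_k)-f_\star+\frac{\|v_k\|^2+2\theta v_k^\top e_k+\|e_k\|_{R_k}^2}{2(1-\theta)}\right].$$
The storage is nonnegative because $R_k\ge\theta^2I$. Thus (b) and (c) hold with $\mu_k=(1-\theta)^{-k}$.

To prove (a), we use Lemma 8 with
$$R=R_k,\qquad \tilde R=\frac{R_k+(\theta^2/K)I}{1-\theta}.$$
Since $\theta\le\frac14$, we have $\theta^2I\le\tilde R\le\frac{2\theta^2}{1-\theta}I\le2\theta I$. The choice of $\theta$ gives $2\theta^2+\theta/K\le\frac38m\le m(1-\theta)^2$, and therefore
$$\tilde R-R_k\le\frac{2\theta^3+\theta^2/K}{1-\theta}\,I\le m\theta(1-\theta)I.$$
The right side of (9) equals $2(1-\theta)^{k+1}\mathcal V_k$. It remains to check, one coordinate at a time, that
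$$\frac{v_{k+1}^2+2\theta v_{k+1}e_{k+1}+R_{k+1}e_{k+1}^2}{1-\theta}\le\frac{b^2}{\theta^2}+2be_{k+1}+\tilde Re_{k+1}^2.$$

Outside the reset block, $v_{k+1}=(1-\theta)b/\theta$ and $R_{k+1}=(1-\theta)\tilde R$. The right side then exceeds the left by $b^2/\theta$.

On the reset block, $v_{k+1}=0$, $R_{k+1}=\theta^2$ and $\tilde R=2\theta^2/(1-\theta)$. The right side is at least $(\tilde R-\theta^2)e_{k+1}^2\ge\theta^2e_{k+1}^2/(1-\theta)$, as required.

Finally, $\mu_0=1$ and $\|Q_0\|\le2\theta^2/(1-\theta)\le1$, which gives the bound on $\varepsilon_N$. ∎

**Corollary 10.** Let $\kappa\ge2$ and $p\le n<2p$. Let $\gamma_\star$ be the supremum of $\limsup_N\frac1N\ln(1/\varepsilon_N)$ over linear methods with memory at most $n$ and their certificates for $\mathcal F_{m,L}$. Then
$$\frac18\min\left\{\frac1{\delta\kappa},\frac1{\sqrt\kappa}\right\}\le\gamma_\star\le3440\min\left\{\frac1{\delta\kappa},\frac1{\sqrt\kappa}\right\}.$$

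*Proof.* The lower bound follows from Theorem 9 and $K\ge1/(2\delta)$. By (5), $\gamma_\star\le14/\sqrt\kappa\le10$. If $\delta\kappa\ge344$, then (6) gives $\gamma_\star\le344/(\delta\kappa)$. Otherwise, $10\le3440/(\delta\kappa)$. ∎

For example, take $n=2p-1$ and $p\ge\sqrt\kappa$. Staggered resets then need $O(\sqrt\kappa)$ iterations per digit, whereas every time-invariant linear method of the same size needs $\Omega(\kappa)$.

## 4 Memory for Sublinear Rates

Hu & Lessard (2017) certify the rate $O(1/N)$ with $p$ states and the rate $O(1/N^2)$ with $2p$ states. The next theorem gives the order for every state dimension in between.

**Theorem 11.** Let $p\le n<2p$ and $N\ge1$. For any linear method with memory at most $n$, every certificate for $\mathcal F_{0,L}$ satisfies
$$\varepsilon_N\ge L\max\left\{\frac{\delta}{1900N},\frac1{2(2N+1)^2}\right\}.$$
Conversely, there is an $N$-step method of the form (8), with memory at most $n$ and coefficients depending on $N$, that has a certificate with
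$$\varepsilon_N\le4L\left(\frac\delta N+\frac1{N^2}\right).$$

*Proof.* A certificate for $\mathcal F_{0,L}$ is also one for $\mathcal F_{m,L}$. Taking $m=\delta L/(344N)$ in (6) gives
$$\varepsilon_N\ge\frac{\delta L}{688\exp(1)\,N}\ge\frac{\delta L}{1900N}.$$
Next, use (7) on $[0,L]$. The polynomial $t\,q(Lt^2)$ has degree at most $2N+1$ and derivative $1$ at zero. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2N+1)$. This gives the second lower bound.

For the construction, rescale so that $L=1$. Set
$$M=2\lceil N/K\rceil+2,\qquad a_k=\max\{k+1,M\},\qquad \mu_k=\sum_{j<k}a_j,\qquad \gamma_k=\frac{a_k^2}{\mu_{k+1}}.$$
Let $S_k=MI$ for $k\le M$, and $S_{k+1}=S_k-2\Pi_k$ for $k\ge M$. Choose
$$\beta_k=\frac{(I-\Pi_k)(a_kI-S_k)}{a_{k+1}}.$$
The first $M$ steps are then gradient steps, and we omit $v_k$ from the state for $k\le M$.

For $k<M$ we have $\gamma_k=M/(k+1)\le M$. For $k\ge M$,
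$$\frac1{\gamma_k}=\frac12+\frac1{2(k+1)}+\frac{M(M-1)}{2(k+1)^2},$$
so $\gamma_k$ increases and stays below $2$. Each block is reset at most $\lceil N/K\rceil$ times, so $S_k\ge2I$. Hence $\gamma_kI\le S_k\le2a_kI$ for all $k\le N$. It follows that
$$\mathcal V_k=\mu_k(f(x_k)-f_\star)+\tfrac12\left(\mu_{k+1}\|v_k\|^2+2a_kv_k^\top e_k+\|e_k\|_{S_k}^2\right)$$
satisfies (b) and (c).

Apply Lemma 8 with $\theta=a_k/\mu_{k+1}$ and $R=\tilde R=S_k/\mu_{k+1}$, and multiply by $\mu_{k+1}$. With $w=(a_kI-S_k)(x_{k+1}-x_k)$, we obtain
$$2\mu_{k+1}(f(x_{k+1})-f_\star)+\|w\|^2/\gamma_k+2w^\top e_{k+1}+\|e_{k+1}\|_{S_k}^2\le2\mathcal V_k.$$
For $k<M$, we have $w=v_{k+1}=0$ and $S_{k+1}=S_k$, so (a) follows. For $k\ge M$, we again compare coordinates.

- Outside the reset block, $a_{k+1}v_{k+1}=w$ and $\mu_{k+2}v_{k+1}^2=w^2/\gamma_{k+1}\le w^2/\gamma_k$.
- On the reset block, $w^2/\gamma_k+2we_{k+1}\ge-\gamma_ke_{k+1}^2\ge-2e_{k+1}^2$.

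This proves (a). Since $\mu_0=0$, $Q_0=MI$ and $\mu_N\ge N^2/2$, we get $\varepsilon_N\le M/N^2$. Finally, $M\le4\delta N+4$. ∎

Thus the certified rate is accelerated for horizons up to order $1/\delta$, and is of order $\delta/N$ for longer ones.

## 5 Continuous-time Methods

Consider the time-invariant ODE
$$\dot\Lambda=A\Lambda+B\nabla f(C\Lambda),\qquad AE=0,\quad CE=I,$$
with $\Lambda(t)\in\mathbb R^n$. Any decay rate can be reached by rescaling time. We therefore compare the decay rate with the speed of the fastest mode.

**Theorem 12.** Let $m>0$ and $n<2p$. Suppose that for every symmetric $H$ with $mI\le H\le LI$, all eigenvalues $s$ of $A+BHC$ satisfy $\operatorname{Re}s\le-\sigma<0$ and $|s|\le\Omega$. Then
$$\frac\Omega\sigma\ge\frac{(\kappa-1)^2}{47\kappa}.$$

*Proof.* Define $T$, $Z$, $u$ and $g$ as in the proof of Theorem 3. Now $T(0)=-I/L$, and (4) becomes $T(s)(sg+Lu)=-u$. Hence $\|CB\|\,\|T'(0)\|\ge1/L^2$.

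As before, Lemma 2 applies to $Z(\Omega/\zeta)$ and to $\kappa Z(2\sigma\zeta/(1-\zeta))$. It gives
$$(L-m)\|CB\|\le\Gamma\Omega,\qquad 2\sigma\kappa(L-m)\|T'(0)\|\le\Gamma.$$
Multiply these bounds and use $\Gamma^2/2<47$. ∎

With $2p$ states, the equation $\ddot Y+2\sqrt m\,\dot Y+\nabla f(Y)=0$ achieves $\Omega/\sigma=\sqrt\kappa$. The threshold at $2p$ is therefore not caused by discretization.

## 6 Conclusion and Future Work

We have shown how far the state can be reduced in the dissipativity analysis of Nesterov's method. A time-invariant linear method needs all $2p$ states to improve on gradient descent by more than a constant factor. A time-varying linear method with a certificate can gain a factor of order $\min\{1/\delta,\sqrt\kappa\}$, and staggered resets attain it.

We have not optimized the constants. The best exponent in Theorem 3 lies between $1.2$ and $24$. Our results do not cover randomized methods, or methods that select their momentum subspace from the data in a nondifferentiable way. They also leave open the true worst-case rate on $\mathcal F_{m,L}$ of time-varying methods that have no certificate.

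# Supplementary Material

## A Proof of Lemma 2

Write $D=F'(0)$ and $D_U=U^\top DU$. The function $\psi(w)=(\sqrt w-1)/(\sqrt w+1)$ maps $\mathbb C\setminus(-\infty,0]$ onto the unit disc, with $\psi(1)=0$ and $\psi'(1)=\frac14$. By the holomorphic functional calculus, for each $j\ge1$ the function
$$\zeta\mapsto\operatorname{tr}\big[\psi(U^\top F(\zeta)U)^j\big]=\zeta^j\operatorname{tr}\big[(D_U/4)^j\big]+O(\zeta^{j+1})$$
is analytic on the disc and bounded by $2$. Cauchy's estimate gives $|\operatorname{tr}[(D_U/4)^j]|\le2$ for all $j$. Hence $D_U$ has spectral radius at most $4$.

Taking $U$ with one column shows that the symmetric part of $D$ has norm at most $4$. This settles the case $p=1$.

For $p\ge2$, fix a real unit vector $x$. Let the columns of $U$ span a plane containing $x$ and $Dx$, so that $\|Dx\|\le\|D_U\|$. Decompose
$$D_U=\begin{bmatrix}\alpha&-\beta\\\beta&\alpha\end{bmatrix}+S,$$
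where $S$ is symmetric and traceless. The bound on the symmetric part gives $\|S\|\le4$. The bound on the spectral radius gives
$$\det D_U=\alpha^2+\beta^2-\|S\|^2\le16.$$
Therefore $\|D_U\|\le\sqrt{\alpha^2+\beta^2}+\|S\|\le4\sqrt2+4$. ∎

## B Proof of Proposition 5

Let $G$ be the $2\times2$ matrix in the method, and set
$$\bar G=G+\begin{bmatrix}-0.4\\1.2\end{bmatrix}\begin{bmatrix}1&3\end{bmatrix}=\begin{bmatrix}1.4&-2.1\\2.1&4.2\end{bmatrix}.$$
Then $\det G=1.89$ and $\det\bar G=10.29$. Let $0\le H\le I$ have diagonal entries $h_1,h_2$ and determinant $d\le h_1h_2$. Put
$$\nu=\operatorname{tr}GH=1.8h_1+0.6h_2,\qquad r=\operatorname{tr}\bar GH=1.4h_1+4.2h_2.$$
The closed-loop eigenvalues are $z=1-w$, where $w$ is a root of
$$\chi(w)=w^3-c_2w^2+c_1w-c_0,\qquad c_2=a+\nu,\quad c_1=ar+1.89d,\quad c_0=10.29\,ad.$$
Fix $a\in(0,0.1)$, to be reduced in the third step. Let $\lambda\le\bar\lambda$ be the eigenvalues of $H$.

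**Positive definite $H$ tending to zero.** One root tends to $a$. The other two tend to zero and solve $w^2-\tau w+\pi=0$. Comparing coefficients gives $\tau=(1+o(1))r$ and $\pi=(10.29+o(1))d$. Also, $5.6\lambda\le r\le1.4\lambda+4.2\bar\lambda$.

If these two roots are not real, then
$$|z|^2=1-\tau+\pi\le1-(5.6-o(1))\lambda.$$
If they are real, their mean exceeds $2.4\lambda$. At $w=2.4\lambda$ the quadratic is at least $\lambda(2.4\lambda+0.21\bar\lambda)-o(\lambda\bar\lambda)>0$, so both roots exceed $2.4\lambda$. In either case, the spectral radius is eventually at most $1-2.4\lambda$.

**Positive definite $H$ tending to a matrix of rank one.** In the limit, $\chi(w)=w(w^2-c_2w+c_1)$, with $0<\nu\le1.8$ and $0<r\le7\nu$. Thus
$$c_1>0,\qquad 4-2c_2+c_1>0,\qquad 0<c_2-c_1<2.$$
These inequalities place two eigenvalues strictly inside the unit disc. The remaining root is real and satisfies
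$$w=(1+o(1))\frac{10.29\,d}{r}\ge(2.45-o(1))\lambda.$$
Again the spectral radius is eventually at most $1-2.4\lambda$.

**Stability for all $0<H\le I$.** An eigenvalue on the unit circle requires $\chi(0)=0$, $\chi(2)=0$, or
$$\Delta:=\prod_{i<j}(1-z_iz_j)=0.$$
The first is impossible because $c_0>0$.

For the second, the symmetric part of $G$ is at most $1.8I$, so every real eigenvalue of $GH$ is at most $1.8$. Thus $\det(2I-GH)$ has a positive minimum on $0\le H\le I$. For small $a$, it follows that $\chi(2)=2\det(2I-GH)+O(a)>0$.

For the third, set $\alpha=\nu-1.89d\ge0.2\nu$ and $\varrho=r-10.29d$. Expanding gives
$$\begin{aligned}\Delta&=(c_2-c_1+c_0)(c_1-c_0)-c_0\\&=1.89\,\alpha d+a\big[\alpha\varrho-(8.4+1.89\varrho)d\big]+a^2\varrho(1-\varrho).\end{aligned}$$
Near $H=0$, the bracket is at least $2.52(h_1^2+h_2^2)-O(\|H\|^3)$, and $0<\varrho<1$. So $\Delta>0$ there, on a neighborhood that does not depend on $a$.

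Outside this neighborhood, the bracket equals $\nu r>0$ when $d=0$. By compactness, it is bounded below by a positive constant whenever $d\le d_0$, for some $d_0>0$. When $d\ge d_0$, the first term is bounded below by a positive constant. Hence $\Delta>0$ throughout, for small $a$.

The set $\{0<H\le I\}$ is connected, and its small elements are stable by the first step. All its elements are therefore stable.

**Conclusion.** Suppose the proposition failed along a sequence $m\to0$, with Hessians $H\ge mI$. Pass to a convergent subsequence. Its limit is zero, of rank one, or positive definite, and each case contradicts one of the three steps. The last claim of the proposition follows from $\rho_{\rm GD}^t=1-2t/\kappa+O(\kappa^{-2})$. ∎

## C Proof of Lemma 6

Rescale so that $L=1$ and $m=1/\kappa$. This leaves $W_k$ unchanged. We drop the index $k$ and write $+$ for $k+1$. Define
$$s=\lambda_{\max}(W_+-W),\qquad Y=sI-(W_+-W)\ge0,$$
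$$y=\frac1p\operatorname{tr}Y,\qquad \omega=\max\{\|W\|,\|W_+\|\}.$$
We may assume $\omega>0$. Since $\|W_+\|\le\|W\|+s$ and $\frac1p\operatorname{tr}(W_+-W)=s-y$, we have
$$\Phi_+-\Phi\le2s-y.\tag{S1}$$

**A gradient that generates no momentum.** The subspace $\{g:Bg\in\operatorname{range}E_+\}$ has dimension at least $p-(n_+-p)\ge\delta p$. Averaging over an orthonormal basis of this subspace yields a unit vector $g$ in it with
$$g^\top Yg\le y/\delta.$$
Let $e_1$ be a unit vector with $Ye_1=0$, and choose the sign of $g$ so that $g^\top e_1\ge0$. Write $Bg=-E_+u$.

Suppose $mI\le H\le I$ and $He=\gamma g$. On $f(x)=\frac12x^\top Hx$, one step takes the rest state $Ee$ to the rest state $E_+(e-\gamma u)$. Properties (a) and (c) give
$$\|e-\gamma u\|_{Q_++\mu_+H}^2\le\|e\|_{Q+\mu H}^2.\tag{S2}$$
We apply (S2) to two Hessians.

**The first Hessian.** Take $H=I$, $e=g$ and $\gamma=1$. By (S2) and the triangle inequality,
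$$\|u\|_{Q_++\mu_+I}^2\le4(\omega+\mu_+).$$
The function $t\mapsto t^2/(t+\mu_+)$ is increasing and $0\le Q_+\le\omega I$. Hence
$$Q_+^2\le\frac{\omega^2}{\omega+\mu_+}(Q_++\mu_+I).$$
Using also $m\mu_+\le\omega$, we obtain
$$\|Q_+u\|\le2\omega,\qquad \mu_+\|u\|\le2\sqrt{\mu_+(\omega+\mu_+)}\le2\mu_++\omega\le\frac{3\omega}{m}.\tag{S3}$$

**The second Hessian.** Let $\sigma=\sqrt{\delta/2}$, and let $e$ be the unit vector along $e_1+\sigma g$. Since $\|e_1+\sigma g\|\ge1$ and $Ye_1=0$,
$$e^\top Ye\le\sigma^2g^\top Yg\le y/2.$$
With $c=g^\top e_1\ge0$, we also have $g^\top e>0$ and
$$(g^\top e)^2=\frac{(c+\sigma)^2}{(c+\sigma)^2+1-c^2}\ge\frac{\sigma^2}{1+\sigma^2}\ge\frac\delta3.$$
Now set
$$\gamma=\frac{2m}{g^\top e},\qquad w=\gamma g-me,\qquad H=mI+\frac{ww^\top}{m}.$$
Then $w^\top e=m$, so $He=\gamma g$. Moreover, $\gamma^2\le12m^2/\delta$ and $\|w\|^2=\gamma^2-3m^2$. Thus
$$\|H\|\le\gamma^2/m\le12/(\delta\kappa)\le1,$$
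and $H$ is admissible.

Because $\mu_+\ge\mu$ and $H\ge mI$,
$$\|e\|_{Q_++\mu_+H}^2-\|e\|_{Q+\mu H}^2\ge e^\top(W_+-W)e\ge s-y/2.$$
Expand (S2), drop the nonnegative term that is quadratic in $u$, and use (S3). This gives
$$s-\frac y2\le2\gamma\,e^\top Q_+u+2\gamma^2\mu_+\,g^\top u\le4\gamma\omega+\frac{6\gamma^2\omega}{m}\le\frac{86\,\omega}{\delta\kappa}.$$

**Conclusion.** By (S1),
$$\Phi_+-\Phi\le\frac{172}{\delta\kappa}\max\{\Phi,\Phi_+\}.$$
If $\Phi_+\le\Phi$, there is nothing to prove. Otherwise, since $\delta\kappa\ge344$,
$$\Phi_+\le\left(1-\frac{172}{\delta\kappa}\right)^{-1}\Phi\le\left(1+\frac{344}{\delta\kappa}\right)\Phi.\qquad∎$$

## D Proof of Lemma 8

Let $y=x+v$, $g=\nabla f(y)$ and $\tilde v=x_+-x=v-g$. Smoothness and strong convexity give the two inequalities behind Lemma 3 of Hu & Lessard (2017):
$$f(x_+)-f(x)\le g^\top v-\tfrac12\|g\|^2-\tfrac m2\|v\|^2,$$
$$f(x_+)-f_\star\le g^\top(e+v)-\tfrac12\|g\|^2-\tfrac m2\|e+v\|^2.$$
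Add them with weights $2(1-\theta)$ and $2\theta$, and use
$$2g^\top v-\|g\|^2=\|v\|^2-\|\tilde v\|^2,\qquad (1-\theta)\|v\|^2+\theta\|e+v\|^2\ge\theta(1-\theta)\|e\|^2.$$
Then add $\|e\|_R^2$ to both sides. Since $\tilde R\le R+m\theta(1-\theta)I$, the right side of (9) is at least
$$2(f(x_+)-f_\star)+\|\tilde v\|^2+2\theta\,\tilde v^\top e+\|e\|_{\tilde R}^2.$$

Consider one coordinate, and let $c\in[\theta^2,2\theta]$ be the corresponding entry of $\tilde R$. Substituting $e=e_+-\tilde v$ and $b=(\theta-c)\tilde v$ gives
$$\tilde v^2+2\theta\tilde ve+ce^2=\frac{b^2}{\theta^2}+2be_++ce_+^2+\frac{(c-\theta^2)(2\theta-c)}{\theta^2}\,\tilde v^2.$$
The last term is nonnegative. Summing over the coordinates proves (9). ∎
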